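\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A sharp input-rate condition for uniform reaching\\ in adaptive sliding mode control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sliding mode control can confine the output to a prescribed ball from a predefined time on, without knowing a bound on the perturbation. This paper determines how fast the input must be able to move. We consider MIMO chains of $r$ integrators with measured state, bounded matched perturbations and a bounded, uniformly positive definite control matrix, all bounds being unknown. Let $D$ be the perturbation bound plus a term due to the initial state, and let $R$ be nondecreasing. One controller can meet the specification with the $k$-th input derivative below $R(D)$, for all large $D$, if and only if $\int^\infty (s/R(s))^{r/k}ds<\infty$. Necessity holds for every causal controller. Sufficiency is obtained with a switched linear law whose amplitude is also asymptotically minimal. As a case study, first order systems are treated with a barrier function of the running maximum of the error. The input is then Lipschitz and has nearly minimal amplitude for every $D$. If the control matrix is known and $R$ satisfies a growth condition, this law attains exactly the smallest ball compatible with the rate bound.
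\end{abstract}

\noindent\textbf{Keywords:} Reaching phase; adaptive sliding mode control; barrier functions; input rate; fundamental limitations.

\section{Introduction}
Adaptive sliding mode control (ASMC) rejects matched perturbations whose size is not available to the designer \cite{hsu,obeid,plestan}. Given a time $T_c$ and a radius $\varepsilon$, the uniform strategy of Cruz-Ancona, Fridman, Obeid and Laghrouche \cite{source} performs two tasks for first order MIMO systems:
\begin{itemize}
\item[(i)] Reaching phase (RP). The output enters the $\varepsilon$-ball before $T_c$, whatever the initial condition and the perturbation bound.
\item[(ii)] Adaptive phase (ASP). A barrier function (BF) keeps it there with a bounded gain.
\end{itemize}
Funnel control also achieves (i) and (ii) with a bounded input \cite{irs}, for any relative degree \cite{bir}, and continuous BF controllers exist for chains of integrators \cite{chitour}. For given actuator limits and a given uncertainty class there are sufficient feasibility conditions on the amplitude \cite{hopfe} and on amplitude and rate together \cite{trakas}. In \cite{dong}, sufficient input levels are compared with the level that the plant requires. We know of no result that determines how the input rate must grow when one controller has to serve \emph{all} perturbation bounds. The following example shows why boundedness alone says too little.

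\subsection{Motivating example}\label{ss:ex}
Take the scalar system $\dot\sigma=b\nu+f$ with $T_c=0.1$ and $\varepsilon=0.05$. The law of \cite{source}, with the parameters used there, is $\nu=-\Lambda\operatorname{sign}\sigma$, where
\[
\Lambda=\int_0^t|\sigma|\,ds+\frac{|\sigma|}{0.4\,(T_c-t)}\quad\text{until }|\sigma|=\varepsilon/2,\qquad
\Lambda=\frac{|\sigma|}{\varepsilon-|\sigma|}\quad\text{afterwards}.
\]

\emph{Scenario 1 (amplitude).} Let $b=0.1$, $f=0$ and $\sigma(0)=10$. During RP, $\sigma$ decreases and the integral term is at most $1$. Hence $\dot\sigma\ge-0.1-\sigma/(4(T_c-t))$, which gives $\sigma(t)\ge9.98\,(1-t/T_c)^{1/4}$. So RP ends with $1-t/T_c<4\cdot10^{-11}$ and $\Lambda>10^{10}$, after which $\Lambda$ jumps to $1$. A constant input of size $10^3$ would bring $\sigma$ to zero at $T_c$.

\emph{Scenario 2 (rate).} Let $b=1$ and $\sigma(0)=0$. Under $f=d$ the output tends to $\varepsilon d/(1+d)$, where the BF has slope $(1+d)^2/\varepsilon$. If $f$ is then reversed, $|\dot\nu|$ comes arbitrarily close to $2d(1+d)^2/\varepsilon$. This is cubic in $d$. A designer who knows $d$ can use $\nu=-2d\sigma/\varepsilon$, whose rate is at most $4d^2/\varepsilon$.

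\subsection{Contribution of the paper}
The paper strengthens the main theorem of \cite{source} by replacing ``bounded gain'' with sharp bounds on a continuous input and its derivatives.

Theorem~\ref{th:main} covers every relative degree $r$ and every order $k\ge1$ of input derivative, with the state measured and the control matrix bounded and uniformly positive definite. An integral test characterizes the achievable growth of the $k$-th derivative for large perturbations. One controller attains this growth together with an asymptotically minimal amplitude, and no causal controller can beat the test.

Theorem~\ref{th:bf} returns to the first order class of \cite{source} and gives explicit amplitude and rate bounds for perturbations of every size. For a known control matrix and rate bounds obeying a growth condition, Corollary~\ref{co:exact} finds the exact trade-off between rate and accuracy.

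Three ingredients are borrowed. Tracking a nominal trajectory that starts at the initial state comes from integral sliding modes \cite{utkin}. It was combined with BFs, a prescribed time and an amplitude estimate in \cite{song}. Raising a piecewise constant gain at error thresholds goes back to \cite{miller}, see also \cite{hsu}. The filtered error in \eqref{eq:law} is classical \cite{slotine}. The new parts are the lower bound, the two designs that match it, and the resulting characterizations.

\medskip\noindent\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\partial=d/dt$, and $y_+=\max\{y,0\}$. Bounds on a highest derivative hold almost everywhere (a.e.).

\section{Problem statement and main result}
Consider the system
\[
\sigma^{(r)}=G(t,x)[I+\Delta g(t,x)]u+f(t,x),\qquad x=(\sigma,\dots,\sigma^{(r-1)}),\quad x(0)=x_0,
\]
where $\sigma,u\in\mathbb R^m$, the state $x$ is measured, and $G$ is known and invertible. With $u=G^{-1}\nu$ it becomes
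\begin{equation}\label{eq:plant}
\sigma^{(r)}=H(t,x)\nu+f(t,x),\qquad H=I+G\,\Delta g\,G^{-1}.
\end{equation}

\begin{assum}\label{as}
$H$ and $f$ are measurable in $t$ and continuous in $x$. There are unknown constants $d\ge0$ and $0<b\le B$ such that, for all $t,x$ and $\xi\in\mathbb R^m$,
\[
\|f\|\le d,\qquad \|H\|\le B,\qquad \xi^TH\xi\ge b\|\xi\|^2 .
\]
\end{assum}

\begin{rem}
For $r=1$ this contains the class of \cite{source}, with $b$ equal to the constant $b_0$ of that paper and $B=1+\sqrt m$. Its condition $\|H-I\|_\infty<1$ is not needed. By \emph{input} we always mean $\nu$. For constant $G$, upper bounds pass to $u$ with the factor $\|G^{-1}\|$.
\end{rem}

Given $T_c,\varepsilon>0$, the specification is
\begin{equation}\label{eq:spec}
\|\sigma(t)\|<\varepsilon\qquad\text{for all }t\ge T_c .
\end{equation}
On $[0,T_c]$, let $p$ be the polynomial of degree at most $2r-1$ for which $(p,\dots,p^{(r-1)})$ equals $x_0$ at $0$ and vanishes at $T_c$. Put $p=0$ afterwards, and define
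\[
e=\sigma-p,\qquad \varphi=f-p^{(r)},\qquad D=d+\max_{[0,T_c]}\|p^{(r)}\| .
\]
Then $e=\sigma$ for $t\ge T_c$, and
\begin{equation}\label{eq:err}
e^{(r)}=H\nu+\varphi,\qquad\|\varphi\|\le D,\qquad e(0)=\dots=e^{(r-1)}(0)=0 .
\end{equation}
For $r=1$ one has $p=\sigma(0)(1-t/T_c)_+$ and $D=d+\|\sigma(0)\|/T_c$.

Lower bounds are proved for the simplest plant and a very large class of controllers.

\begin{defn}
The \emph{test plant} is $\sigma^{(r)}=\nu+f(t)$ with $x_0=0$. A \emph{causal controller of order $k$} assigns to every bounded measurable $f$ an input $\nu\in C^{k-1}$ with $\nu^{(k-1)}$ locally Lipschitz, so that perturbations that agree on $[0,t]$ produce inputs that agree on $[0,t]$.
\end{defn}

Such a controller may have arbitrary memory and may even measure $f$.

\subsection{Main result}
Fix $k\ge1$, $A_0>0$ and $N=4(4r)^r$. Choose sequences $\mu_j\in(0,1]$ and $w_j>0$, $j\ge0$, with
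\begin{equation}\label{eq:seq}
\mu_j\to0,\qquad \tfrac12\le\frac{\mu_{j+1}}{\mu_j}\le1,\qquad \tfrac12\le\frac{w_{j+1}}{w_j}\le2,\qquad\sum_jw_j<\varepsilon,
\end{equation}
and set
\[
A_j=N^jA_0,\qquad\lambda_j=(\mu_jA_j/w_j)^{1/r},\qquad\tau_j=\mu_j^2/\lambda_j .
\]
The controller works in stages. It starts at $t_0=0$ with $\nu(0)=\dots=\nu^{(k-1)}(0)=0$. In stage $j$ it is the linear law
\begin{equation}\label{eq:law}
(1+\tau_j\partial)^k\nu=a,\qquad a(t)=-\frac{A_j}{w_j}\big(\zeta_j(t)-\zeta_j(t_j)\big),\qquad\zeta_j=(1+\partial/\lambda_j)^{r-1}e .
\end{equation}
Stage $j$ ends at the first time $t_{j+1}$ at which $\|a\|=A_j$, if there is one. The filter state $\nu,\dots,\nu^{(k-1)}$ is carried over, so $\nu\in C^{k-1}$. Solutions are understood in the sense of Carath\'eodory.

The first lemma estimates the closed loop, and is proved in Appendix~\ref{ap:up}.

\begin{lem}\label{le:up}
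Let Assumption~\ref{as} hold, and put $c_r=4\cdot3^{r-1}$ and $C=N[2kB(2B+c_r)+c_r]$. Suppose that $J\ge0$ and $A$ satisfy
\[
A_J/N\le A<A_J,\qquad(b-C\mu_J)A\ge D .
\]
Then every solution of \eqref{eq:plant}, \eqref{eq:law} exists on $[0,\infty)$, is bounded, uses no stage beyond $J$, and satisfies
\[
\|e\|\le w_0+\dots+w_J,\qquad\|\nu\|\le A,\qquad\|\nu^{(k)}\|\le(2/\tau_J)^kA_J .
\]
\end{lem}

The second lemma limits what any controller can do, and is proved in Appendix~\ref{ap:low}.

\begin{lem}\label{le:low}
Let $R:[0,\infty)\to[0,\infty)$ be nondecreasing, and define
\[
\Phi_R(\theta)=\sup_{s\ge0}\left\{\frac{s\,\theta^{r-1}}{(r-1)!}-\frac{R(s)\,\theta^{r+k-1}}{(r+k-1)!}\right\},\qquad\theta>0 .
\]
Suppose that a causal controller of order $k$ achieves \eqref{eq:spec} and $\|\nu^{(k)}\|\le R(d)$ on the test plant, for every $d\ge0$ and every $f$ with $\|f\|\le d$. Then $\int_0^1\Phi_R<\infty$. If $R(0)=0$, then $\int_0^\infty\Phi_R\le\varepsilon$.
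\end{lem}

The two estimates match, as shown in Appendix~\ref{ap:main}.

\begin{thm}\label{th:main}
Let $r,k,m\ge1$ and $T_c,\varepsilon>0$, and let $R:(0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.
\begin{itemize}
\item[(a)] $\displaystyle\int_1^\infty\Big(\frac{s}{R(s)}\Big)^{r/k}ds<\infty$.
\item[(b)] The parameters of \eqref{eq:law} can be chosen from $r,k,\varepsilon,R$ alone so that the following holds. For every plant satisfying Assumption~\ref{as} and every $x_0$, all solutions are global and bounded, and $\sup_{t\ge T_c}\|\sigma(t)\|<\varepsilon$. Moreover, for each $\delta\in(0,1]$ there is $D_0$, depending only on $\delta,b,B$ and the design, such that
\[
\|\nu\|\le(1+\delta)\bar D/b,\qquad\|\nu^{(k)}\|\le R(\bar D),\qquad\bar D=\max\{D,D_0\}.
\]
\item[(c)] There are $d_0>0$ and a causal controller of order $k$ that achieves \eqref{eq:spec} and $\|\nu^{(k)}\|\le R(d)$ on the test plant whenever $d\ge d_0$ and $\|f\|\le d$.
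\end{itemize}
\end{thm}

\begin{rem}\label{re:amp}
The amplitude in (b) is asymptotically minimal. Let $H=bI$ and $f=dv$ with $\|v\|=1$. If $\|\nu\|\le A<d/b$, then $v^T\sigma^{(r)}\ge d-bA>0$ and \eqref{eq:spec} fails. So even a controller that knows the plant needs amplitude $d/b$, and $D/d\to1$ as $d\to\infty$ for fixed $x_0$.
\end{rem}

\begin{rem}
Each stage measures the error from the point where the previous stage left it, and so consumes only the share $w_j$ of the radius. A smaller share requires a faster filter. The condition $\sum w_j<\varepsilon$ then becomes the Osgood-type test (a).
\end{rem}

\subsection{Motivating example revisited}
By Theorem~\ref{th:main}, the bound
\[
R(s)=s^{1+k/r}\ln^\gamma(2+s),\qquad\gamma\ge0,
\]
is achievable if and only if $\gamma>k/r$. In Scenario~2, where $r=k=1$, the cubic rate can therefore be lowered to $d^2\ln^\gamma d$ for any $\gamma>1$. No causal controller attains $O(d^2\ln d)$.

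The logarithm is the cost of not knowing the perturbation bound. If $D>0$, $b$ and $B$ are known, take $A_0=4D/b$, $w_0=\varepsilon/4$ and $\mu_0=\min\{1,b/(2C)\}$. Lemma~\ref{le:up} with $J=0$ and $A=2D/b$ then gives $\|\nu^{(k)}\|=O(D^{1+k/r}\varepsilon^{-k/r})$.

\section{Case study: BF adaptation for first order systems}
Let $r=k=1$. Here a simpler law removes both $\delta$ and $D_0$.

\subsection{Barrier functions generated by a rate bound}
Let $R:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish only at $0$. Define
\[
\psi_R(w)=\sup_{s>w}\frac{s-w}{R(s)}\quad(w>0),\qquad E(R)=\int_0^\infty\psi_R(w)\,dw .
\]

\begin{defn}\label{de:bf}
Let $\psi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $\psi\ge\psi_R$ and $\varepsilon_*:=\int_0^\infty\psi\le\varepsilon$. Put $X(w)=\int_0^w\psi$. The inverse $K=X^{-1}:[0,\varepsilon_*)\to[0,\infty)$ is called an \emph{$R$-barrier}.
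\end{defn}

An $R$-barrier is convex and increasing, vanishes at $0$, and tends to infinity at $\varepsilon_*$. One exists if and only if $E(R)\le\varepsilon$. Indeed, $\psi_R$ is positive, nonincreasing and convex. If it is integrable, it is therefore finite and continuous, and $\psi=\psi_R$ can be used.

\subsection{A refined BF controller}
We evaluate the barrier at the running maximum of the error:
\begin{equation}\label{eq:bf}
\nu(t)=-\frac{K(M(t))}{M(t)}\,e(t),\qquad M(t)=\max_{0\le s\le t}\|e(s)\|,
\end{equation}
with $\nu=0$ while $M=0$. The same formula serves in RP and ASP. The next two statements are proved in Appendix~\ref{ap:bf}.

\begin{thm}\label{th:bf}
Let $r=1$, let Assumption~\ref{as} hold, and let $K$ be an $R$-barrier. Put
\[
U=\frac1b\Big(d+\frac{\|\sigma(0)\|}{T_c}\Big),\qquad\Gamma=\frac{(b+B)U^2}{X(U)}\quad(\Gamma=0\text{ if }U=0).
\]
Every solution of \eqref{eq:plant}, \eqref{eq:bf} is global and has the following properties.
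\begin{itemize}
\item[(a)] $\|\sigma(t)\|\le X(U)<\varepsilon$ for $t\ge T_c$, and $\|\nu(t)\|\le U$ for $t\ge0$.
\item[(b)] $\nu$ is Lipschitz and $\|\dot\nu\|^2\le b^2R(U)^2+\Gamma^2$. If $H(t,x)$ is always a scalar multiple of $I$, then $\|\dot\nu\|\le\max\{bR(U),\Gamma\}$.
\item[(c)] If $R(s)/s^{2-\eta}$ is nondecreasing for some $\eta\in(0,1]$, then $\Gamma\le4\eta(b+B)R(U)$.
\item[(d)] With $d_\infty=\limsup_{t\to\infty}\|f(t,\sigma(t))\|$, one has $\limsup_{t\to\infty}\|\nu\|\le d_\infty/b$. If $d_\infty=0$, then $\sigma\to0$.
\end{itemize}
\end{thm}

\begin{cor}\label{co:exact}
Let $r=1$ and $H=I$, in any dimension $m$. Let $R$ vanish only at $0$, with $R(s)/s^{15/8}$ nondecreasing. A causal controller achieving \eqref{eq:spec} and $\|\dot\nu\|\le R(D)$, for all $d\ge0$, all $\|f\|\le d$ and all $\sigma(0)$, exists if and only if
\[
\int_0^\infty\sup_{s>w}\frac{s-w}{R(s)}\,dw\le\varepsilon .
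\]
In that case \eqref{eq:bf} with $\psi=\psi_R$ is such a controller, and it also satisfies $\|\nu\|\le D$.
\end{cor}

For example, the corollary applies to $R(s)=cs^2(64+\ln^2s)$. Since $E(R)$ is finite and proportional to $1/c$, it identifies the least feasible $c$.

\begin{rem}\label{re:U}
Let $H=bI$ and $f=dv$, where $v$ is a unit vector with $\sigma(0)=\|\sigma(0)\|v$. An input of amplitude $A$ gives $v^T\sigma(T_c)\ge\|\sigma(0)\|+(d-bA)T_c$. Together with Remark~\ref{re:amp}, this shows that \eqref{eq:spec} requires $bA\ge d+(\|\sigma(0)\|-\varepsilon)_+/T_c$. So $U$ exceeds the amplitude needed with full knowledge of this plant by at most $\varepsilon/(bT_c)$.
\end{rem}

\subsection{Numerical example}
Take $R(s)=(\pi/\varepsilon)s^2(1+\ln^2s)$. The function $\psi(w)=w/R(w)$ is nonincreasing, hence dominates $\psi_R$, and its integral is $\varepsilon$. Definition~\ref{de:bf} gives
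\[
X(w)=\frac\varepsilon2+\frac\varepsilon\pi\arctan\ln w,\qquad K(M)=\exp\Big(-\cot\frac{\pi M}{\varepsilon}\Big).
\]
The figures below evaluate the proved bounds and are not simulations.

In Scenario~1 of Section~\ref{ss:ex}, Theorem~\ref{th:bf} gives $|\nu|\le1000$, against more than $10^{10}$. By Remark~\ref{re:U}, every controller needs at least $995$.

In Scenario~2 with $d\ge2$, we have $\Gamma\le4d^2/\varepsilon\le R(d)$, so $|\dot\nu|\le(\pi/\varepsilon)d^2(1+\ln^2d)$. For $d=10^3$ this is below $3.1\cdot10^9$, against about $4\cdot10^{10}$, and the ratio is unbounded in $d$.

\section{Conclusion}
Under Assumption~\ref{as} and exact state measurement, uniform reaching has the following actuator requirements.
\begin{itemize}
\item \emph{Amplitude.} Not knowing the bounds costs asymptotically nothing. For first order systems it costs at most $\varepsilon/(bT_c)$.
\item \emph{Rate.} The achievable growth of $\nu^{(k)}$ is given by the test in Theorem~\ref{th:main}(a). Relative to the power $D^{1+k/r}$, a factor $\ln^\gamma D$ suffices exactly when $\gamma>k/r$.
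\item \emph{Accuracy.} For $r=k=1$, a known control matrix and $R(s)/s^{15/8}$ nondecreasing, the smallest radius is exactly $E(R)$. We have not determined whether the constant in Lemma~\ref{le:low} is attained for other $r$ and $k$.
\end{itemize}
For $r\ge2$ only $\sigma$ is confined to the prescribed ball, while its derivatives are shown to be bounded. Noise and sampling are not treated.

\begin{thebibliography}{99}\small
\bibitem{bir} T.~Berger, A.~Ilchmann, and E.~P. Ryan. Funnel control of nonlinear systems. \emph{Math. Control Signals Systems}, 33:151--194, 2021.
\bibitem{chitour} Y.~Chitour, H.~Obeid, S.~Laghrouche, and L.~Fridman. Barrier function-based adaptive continuous higher-order sliding mode controllers with unbounded perturbations. arXiv:2206.10904, 2022.
\bibitem{source} C.~D. Cruz-Ancona, L.~Fridman, H.~Obeid, and S.~Laghrouche. A uniform reaching phase strategy in adaptive sliding mode control. arXiv:2107.00069, 2021.
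\bibitem{dong} Y.~Dong, Z.~Guo, and T.~Berger. Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837, 2026.
\bibitem{hale} J.~K. Hale and S.~M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{hopfe} N.~Hopfe, A.~Ilchmann, and E.~P. Ryan. Funnel control with saturation: linear MIMO systems. \emph{IEEE Trans. Automat. Control}, 55:532--538, 2010.
\bibitem{hsu} L.~Hsu, T.~R. Oliveira, J.~P. V.~S. Cunha, and L.~Yan. Adaptive unit vector control of multivariable systems using monitoring functions. \emph{Int. J. Robust Nonlinear Control}, 29:583--600, 2019.
\bibitem{irs} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7:471--493, 2002.
\bibitem{miller} D.~E. Miller and E.~J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. \emph{IEEE Trans. Automat. Control}, 36:68--81, 1991.
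\bibitem{obeid} H.~Obeid, L.~Fridman, S.~Laghrouche, and M.~Harmouche. Barrier function-based adaptive sliding mode control. \emph{Automatica}, 93:540--544, 2018.
\bibitem{plestan} F.~Plestan, Y.~Shtessel, V.~Br\'egeault, and A.~Poznyak. New methodologies for adaptive sliding mode control. \emph{Int. J. Control}, 83:1907--1919, 2010.
\bibitem{slotine} J.-J.~E. Slotine and W.~Li. \emph{Applied Nonlinear Control}. Prentice Hall, 1991.
\bibitem{song} J.~Song, Z.~Zuo, and M.~Basin. New class $\mathcal K_\infty$ function-based adaptive sliding mode control design. arXiv:2012.02633, 2020.
\bibitem{trakas} P.~S. Trakas and C.~P. Bechlioulis. Output feedback adaptive performance control. arXiv:2608.15758, 2026.
\bibitem{utkin} V.~Utkin and J.~Shi. Integral sliding mode in systems operating under uncertainty conditions. In \emph{Proc. IEEE Conf. Decision and Control}, pages 4591--4596, 1996.
\end{thebibliography}

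\appendix
\section{Proof of Lemma~\ref{le:up}}\label{ap:up}
Within a stage the closed loop is a Carath\'eodory equation with at most linear growth. Its solutions therefore exist until the stage ends, or forever. Each stage has positive length because $a(t_j)=0$. By \eqref{eq:seq}, $(\lambda_j/\lambda_{j-1})^r\ge N/4$, so
\begin{equation}\label{eq:ratio}
\lambda_{j-1}/\lambda_j\le1/(4r),\qquad\tau_j\le\tau_{j-1}.
\end{equation}

We use two facts about a cascade $y_i=(1+\tau\partial)^iy$, $0\le i\le n$.
\begin{itemize}
\item[(F1)] If $y_0,\dots,y_{n-1}$ start in a closed convex set and $y_n$ stays in it, then all $y_i$ stay in it. This follows by downward induction from $\tau\dot y_i=y_{i+1}-y_i$ and variation of constants.
\item[(F2)] If $\tau$ is replaced by $\theta\tau$ with $0<\theta\le1$, the new $y_i$ is the convex combination $\sum_{l\le i}\binom il\theta^l(1-\theta)^{i-l}y_l$ of the old ones. This follows from $1+\theta\tau\partial=(1-\theta)+\theta(1+\tau\partial)$.
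\end{itemize}

\emph{Step 1: the error.} In stage $j$ let $z_i=(1+\partial/\lambda_j)^ie$ for $0\le i\le r-1$, and let $Z(t)$ be the convex hull of these points. Thus $z_0=e$, $z_{r-1}=\zeta_j$ and $Z(0)=\{0\}$. During the stage, $\|\zeta_j(t)-\zeta_j(t_j)\|\le w_j$. By (F1), $Z(t)$ stays within distance $w_j$ of $Z(t_j)$.

At the switch to stage $j\ge1$, apply (F2) with $\theta=\lambda_{j-1}/\lambda_j$. Every new $z_i$ gives weight at least $\kappa=(1-\theta)^{r-1}$ to $z_0$, and $\kappa\ge3/4$ by \eqref{eq:ratio}. Hence
\[
Z^{\rm new}\subset\kappa z_0+(1-\kappa)Z^{\rm old}\subset Z^{\rm old},\qquad\operatorname{diam}Z^{\rm new}\le\tfrac14\operatorname{diam}Z^{\rm old}.
\]
By induction, in stage $j$,
\begin{equation}\label{eq:hull}
\|e\|\le w_0+\dots+w_j,\qquad\operatorname{diam}Z\le4w_j .
\end{equation}
The induction step for the diameter is $\frac14\cdot4w_{j-1}+2w_j\le4w_j$.

For $1\le i\le r-1$ we have $e^{(i)}=\lambda_j^i\sum_l(-1)^{i-l}\binom ilz_l$. The positive and the negative coefficients in this sum each add up to $2^{i-1}$ in absolute value. So
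\begin{equation}\label{eq:der}
\|e^{(i)}\|\le2^{i-1}\lambda_j^i\cdot4w_j .
\end{equation}
Put $g_j=A_j/(w_j\lambda_j^{r-1})=\lambda_j/\mu_j$, and note that $\tau_jg_j=\mu_j$. Differentiating $a$ and using \eqref{eq:err} gives
\begin{equation}\label{eq:adot}
\dot a=-g_j(H\nu+\varphi+\rho),\qquad\rho=\sum_{i=1}^{r-1}\binom{r-1}{i-1}\lambda_j^{r-i}e^{(i)} .
\end{equation}
By \eqref{eq:der}, $\|\rho\|\le4\cdot3^{r-1}\lambda_j^rw_j=c_r\mu_jA_j$.

\emph{Step 2: the filter.} In stage $j$ let $y_i=(1+\tau_j\partial)^i\nu$ for $0\le i\le k$, so that $y_k=a$. Apply (F1) within the stages, and (F2) to $y_0,\dots,y_{k-1}$ at the switches. Since the filter starts at zero,
\begin{equation}\label{eq:filter}
\|y_i(t)\|\le\sup_{s\le t}\|a(s)\|\le A_j .
\end{equation}
As $\nu^{(k)}=\tau_j^{-k}\sum_l(-1)^{k-l}\binom kly_l$, we get $\|\nu^{(k)}\|\le(2/\tau_j)^kA_j$. This bound increases with $j$.

\emph{Step 3: the lag in stage $J$.} Suppose that stage $J$ is reached. Shift time so that $t_J=0$, and write $\tau=\tau_J$. For this step, redefine $a$ to be zero at negative times. Since $D\le bA\le BA_J$, \eqref{eq:adot} and \eqref{eq:filter} show that $a$ is Lipschitz with constant $L=g_JA_J(2B+c_r)$.

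The kernel $\chi(s)=s^{k-1}\exp(-s/\tau)/((k-1)!\,\tau^k)$ is a probability density on $(0,\infty)$ with mean $k\tau$. Solving the cascade gives
\[
\nu(t)=\int_0^\infty\chi(s)a(t-s)\,ds+\exp(-t/\tau)\sum_{i<k}\frac{(t/\tau)^i}{i!}\,y_i(0).
\]
The integral differs from $a(t)$ by at most $k\tau L$. In the second term, $\|y_i(0)\|\le A_J/N$ by \eqref{eq:filter}, and the weights add up to $\int_t^\infty\chi\le k\tau/t$. If $\|a(t)\|\ge A_J/N$, then $t\ge A_J/(NL)$, so this term also has norm at most $k\tau L$. Therefore
\begin{equation}\label{eq:lag}
\|a(t)\|\ge A_J/N\quad\Longrightarrow\quad\|\nu(t)-a(t)\|\le2k\tau L=2k(2B+c_r)\mu_JA_J .
\end{equation}

\emph{Step 4: stage $J$ does not end.} Before stage $J$ we have $\|a\|\le A_J/N\le A$. In stage $J$, at a.e.\ time with $\|a\|>A$, we have $A_J\le N\|a\|$. Then \eqref{eq:adot} and \eqref{eq:lag} give
\[
g_J^{-1}\partial\|a\|\le-b\|a\|+B\|\nu-a\|+D+\|\rho\|\le D-(b-C\mu_J)\|a\|\le0 .
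\]
Since $a$ starts the stage at zero, $\|a\|\le A<A_J$ throughout. So there is no further stage and the solution is global. Boundedness and the stated estimates follow from \eqref{eq:hull}, \eqref{eq:der} and Step~2. \qed

\section{Proof of Lemma~\ref{le:low}}\label{ap:low}
Put $n=r+k$ and $c=(r-1)!/(n-1)!$. Fix $\Theta>0$, a unit vector $v$ and a finite set $S\subset[0,\infty)$ containing $0$. For $\theta>0$ let $s(\theta)$ be the smallest maximizer of $s-c\theta^kR(s)$ over $S$.

The function $s(\cdot)$ is nonincreasing. To see this, let $\theta<\theta'$, $s=s(\theta)$ and $s'=s(\theta')$. Adding the two optimality inequalities gives $R(s')\le R(s)$. Optimality of $s$ then gives $s-s'\ge c\theta^k(R(s)-R(s'))\ge0$.

Let $T=T_c+\Theta$, and apply the perturbation
\[
f(t)=s(T-t)\,v\quad\text{for }T_c<t<T,\qquad f(t)=0\quad\text{otherwise}.
\]
On $[0,T)$ its norm is a nondecreasing step function with finitely many steps. For $t<T$, the perturbation cut off after time $t$ is bounded by $\|f(t)\|$, and it produces the same input on $[0,t]$. Using this on each step yields
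\[
\|\nu^{(k)}(t)\|\le R(\|f(t)\|)\qquad\text{for a.e. }t<T .
\]

By causality, $x(T_c)$ and $\nu(T_c),\dots,\nu^{(k-1)}(T_c)$ equal their values under $f\equiv0$. Taylor's formula gives
\[
\sigma(T)=P(\Theta)+\int_0^\Theta\Big[\frac{\theta^{r-1}}{(r-1)!}f(T-\theta)+\frac{\theta^{n-1}}{(n-1)!}\nu^{(k)}(T-\theta)\Big]d\theta,
\]
where the polynomial $P$ depends only on those values, and in particular not on $S$. Taking the inner product with $v$ and using \eqref{eq:spec},
\[
\int_0^\Theta\max_{s\in S}\Big\{\frac{s\,\theta^{r-1}}{(r-1)!}-\frac{R(s)\,\theta^{n-1}}{(n-1)!}\Big\}d\theta\le\varepsilon+\|P(\Theta)\| .
\]
Let $S$ increase to the set of nonnegative rationals. Since $R$ is nondecreasing, approximating $s$ from below shows that the integrand increases to $\Phi_R$. It is bounded below on $(0,\Theta)$ by the term $s=0$. Monotone convergence gives $\int_0^\Theta\Phi_R\le\varepsilon+\|P(\Theta)\|$, which proves the first claim.

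Now let $R(0)=0$. Under $f\equiv0$ we have $\nu^{(k)}=0$, so $\sigma$ is a polynomial. It is bounded on $[T_c,\infty)$ and vanishes at $0$, so $\sigma\equiv0$ and $\nu\equiv0$. Hence $P=0$. As $\Phi_R\ge0$, letting $\Theta\to\infty$ proves the second claim. \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\emph{(a)$\Rightarrow$(b).} Take $A_0=1$. For $\mu\in(0,1]$ put
\[
v_j(\mu)=2^r\mu^{-2r}A_j\Big(\frac{A_j}{R(\mu A_j)}\Big)^{r/k}.
\]
The interval $[\mu A_j/N,\mu A_j]$ has length at least $\mu A_j/2$, and on it $s/R(s)\ge\mu A_j/(NR(\mu A_j))$. So (a) implies $\sum_jv_j(\mu)<\infty$ for each fixed $\mu$.

Choose $0=j_0<j_1<\cdots$ with $\sum_{j\ge j_l}v_j(2^{-l})\le2^{-l}$ for $l\ge1$, and set $\mu_j=2^{-l}$ for $j_l\le j<j_{l+1}$. The sequence $v_j:=v_j(\mu_j)$ is summable. Choose $j_*$ with $\sum_{i\ge j_*}v_i<\varepsilon/3$, and set
\[
w_j=\sum_{i\ge j_*}2^{-|i-j|}v_i .
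\]
Then \eqref{eq:seq} holds, and $w_j\ge v_j$ for $j\ge j_*$. For these $j$, since $\mu_j\le1$,
\begin{equation}\label{eq:match}
(2/\tau_j)^kA_j\le2^k\mu_j^{-2k}(A_j/v_j)^{k/r}A_j=R(\mu_jA_j).
\end{equation}
No plant data have been used so far.

Given $b,B,\delta$, choose $J_0\ge j_*$ with $C\mu_{J_0}\le b\delta/(1+\delta)$, and put $D_0=bA_{J_0}$. Let $A=(1+\delta)\bar D/b$, and define $J$ by $A_J/N\le A<A_J$. Then $J>J_0$, so
\[
(b-C\mu_J)A\ge bA/(1+\delta)=\bar D\ge D .
\]
Lemma~\ref{le:up} gives global bounded solutions, $\|\nu\|\le A$, and $\|\sigma(t)\|\le\sum_jw_j<\varepsilon$ for $t\ge T_c$. Since $C\ge N$, we also have $\mu_JA_J\le C\mu_JA\le\delta\bar D\le\bar D$. Lemma~\ref{le:up} and \eqref{eq:match} now give $\|\nu^{(k)}\|\le R(\bar D)$.

\emph{(b)$\Rightarrow$(c).} On the test plant, $b=B=1$ and $D=d$. Each stage is a linear equation with a unique solution, so \eqref{eq:law} defines a causal controller of order $k$. Take $\delta=1$ and $d_0=D_0$.

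\emph{(c)$\Rightarrow$(a).} Lemma~\ref{le:low} applies to $\tilde R(s)=R(\max\{s,d_0\})$. Since $\Phi_{\tilde R}$ is bounded below on $(0,1)$, its positive part is integrable there. For integers $i$ with $2^i\ge d_0$, put
\[
\theta_i=\Big(\frac{2^i}{2cR(2^i)}\Big)^{1/k},\qquad c=\frac{(r-1)!}{(r+k-1)!}.
\]
For $\theta\le\theta_i$, the choice $s=2^i$ gives $\Phi_{\tilde R}(\theta)\ge2^{i-1}\theta^{r-1}/(r-1)!$. A sum of distinct powers of two is at most twice their supremum, so
\[
\Phi_{\tilde R}(\theta)_+\ge\frac{\theta^{r-1}}{4(r-1)!}\sum_{i:\,\theta\le\theta_i}2^i .
\]
Integration over $(0,1)$ gives $\sum_i2^i\min\{\theta_i,1\}^r<\infty$. Hence $\theta_i<1$ for large $i$, and
\[
\sum_i2^i\big(2^i/R(2^i)\big)^{r/k}<\infty .
\]
On $[2^i,2^{i+1}]$ we have $s/R(s)\le2\cdot2^i/R(2^i)$, so (a) follows. \qed

\section{Proofs of Theorem~\ref{th:bf} and Corollary~\ref{co:exact}}\label{ap:bf}
Write $g(M)=K(M)/M$, with $g(0)=0$. By convexity of $K$, the function $g$ is nondecreasing. On $(0,\varepsilon_*)$ we have $K'=1/\psi(K)$.

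\emph{Existence.} For two error histories with $\tilde M\le M$,
\[
\|g(M)e-g(\tilde M)\tilde e\|\le g(M)\|e-\tilde e\|+K(M)-K(\tilde M).
\]
So \eqref{eq:bf} is a locally Lipschitz function of the history, in the supremum norm, on $\{M<\varepsilon_*\}$. By the Carath\'eodory theory of retarded equations \cite[Ch.~2]{hale}, solutions exist and can be continued while $M$ stays away from $\varepsilon_*$. They are unique if $H$ and $f$ depend only on $t$.

\emph{(a).} The functions $e$ and $M$ are locally Lipschitz. Consider a time $t>0$ at which both are differentiable and \eqref{eq:err} holds. If $\|e\|<M$ or $M=0$, then $\dot M=0$. Otherwise $M-\|e\|$ has a minimum at $t$. In that case, with $n=e/\|e\|$ and $W=K(M)$, we have $\nu=-Wn$ and
\begin{equation}\label{eq:M}
\dot M=n^T\dot e\le n^T\varphi-bW\le b(U-W).
\end{equation}
Thus $M$ cannot increase while $K(M)>U$. Hence $M\le X(U)<\varepsilon_*$, the solution is global, and $\|\nu\|\le K(M)\le U$.

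\emph{(b).} If $U=0$, then $\nu\equiv0$, so let $U>0$. The input is continuous, vanishes while $M=0$, and is locally Lipschitz where $M>0$. It is therefore enough to bound $\dot\nu$ a.e.\ on $\{M>0\}$. By (a),
\[
g(M)\le U/X(U),\qquad\|\dot e\|\le(B+b)U,\qquad\text{so}\qquad g(M)\|\dot e\|\le\Gamma .
\]
If $\dot M=0$, then $\dot\nu=-g(M)\dot e$ and $\|\dot\nu\|\le\Gamma$.

If $\dot M>0$, then \eqref{eq:M} holds and $W<U$. Denoting by $\perp$ the component orthogonal to $n$,
\[
\dot\nu=-K'(M)\dot M\,n-g(M)\dot e_\perp .
\]
Since $n^T\varphi\le D=bU$, \eqref{eq:M} implies $\dot M\le(n^T\varphi/D)\,b(U-W)$. Also $\psi(W)\ge(U-W)/R(U)$. Therefore
\[
0\le K'(M)\dot M\le\frac{n^T\varphi}{D}\,bR(U)\le bR(U),
\]
which proves the first bound. If $H$ is a scalar multiple of $I$, then $\dot e_\perp=\varphi_\perp$, and $g(M)D\le\Gamma$. Hence
\[
\|\dot\nu\|^2\le\frac{(n^T\varphi)^2}{D^2}\,b^2R(U)^2+\frac{\|\varphi_\perp\|^2}{D^2}\,\Gamma^2\le\max\{bR(U),\Gamma\}^2 .
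\]

\emph{(c).} For $0<w\le U/2$ put $y=2w/U$. Then
\[
\psi(w)\ge\frac{w}{R(2w)}\ge\frac{U\,y^{\eta-1}}{2R(U)} .
\]
Integrating over $(0,U/2)$ gives $X(U)\ge U^2/(4\eta R(U))$, which is the claim.

\emph{(d).} If $M\equiv0$, then $e\equiv0$ and $\nu\equiv0$. Otherwise $g(M(t))$ increases to some $g_\infty\in(0,\infty)$. For a.e.\ $t\ge T_c$ we have $\partial\|e\|\le-b\,g(M)\|e\|+\|f\|$. By comparison, $\limsup\|e\|\le d_\infty/(bg_\infty)$, and both claims follow. \qed

\medskip
\emph{Proof of Corollary~\ref{co:exact}.} If $E(R)\le\varepsilon$, apply Theorem~\ref{th:bf} with $\psi=\psi_R$, $b=B=1$ and $\eta=1/8$. Part (c) gives $\Gamma\le R(D)$, so part (b) gives $\|\dot\nu\|\le R(D)$. Part (a) gives \eqref{eq:spec} and $\|\nu\|\le D$.

Conversely, restrict the given controller to $\sigma(0)=0$, where $D=d$. Lemma~\ref{le:low} with $r=k=1$ gives
\[
\int_0^\infty\sup_{s\ge0}\{s-\theta R(s)\}\,d\theta\le\varepsilon .
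\]
This integral is the area of the open set
\[
\{(\theta,w)\in(0,\infty)^2:\ w+\theta R(s)<s\ \text{ for some }s>0\}.
\]
For fixed $w$, the section of this set is $(0,\psi_R(w))$. By Tonelli's theorem the area equals $E(R)$, so $E(R)\le\varepsilon$. \qed

\end{document}
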